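\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bS}{\mathbf{\Sigma}^0}
\newcommand{\bP}{\mathbf{\Pi}^0}
\newcommand{\bD}{\mathbf{\Delta}^0}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{Completely uniform transformers on infinite words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A completely uniform transformer never refers to the input length, so it can be run on an infinite word whenever its softmax series converge. We show that $C$ layers recognize exactly the sets of infinite words in the Borel class $\bD_C$. Thus every additional layer adds power, even with arbitrary real weights and positional encodings. Recognizing parity on finite and infinite words together takes exactly 3 layers. With rational weights and the positional encoding $(i,i^2,i^3)$, transformers recognize exactly the arithmetical sets.
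\end{abstract}

\section{Introduction}
A basic problem in the theory of transformers~\cite{vaswani} is to determine which languages can be recognized with a given number of layers. For softmax attention over the reals, the best understood example is parity. Chiang and Cholak~\cite{cc} recognize it in 2 layers, with a positional encoding that involves the input length $n$. Kozachinskiy and Steifer~\cite{ks} gave a 3-layer construction in which nothing depends on $n$, and called such transformers \emph{completely uniform}. It is now known that 2 layers suffice with a length-independent encoding~\cite{xie} and that 1 layer does not~\cite{ksw}.

Much less is known about the limits of deeper transformers. The depth separations of~\cite{cpw,ycc} assume causal masking and bounded precision. Dooley et al.~\cite{dooley} show by counting that some languages are beyond all real-valued transformers, but this does not separate one depth from another. We know of no exact description of what $C$ layers of real-valued softmax attention can do.

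In this paper, we ask a question that complete uniformity makes possible: \emph{what happens when $n=\infty$?} An encoding like $i/n$ then loses its meaning. A completely uniform transformer needs no change, except that its sums become series, which we require to converge absolutely. In this setting the power of every depth can be determined exactly.
\begin{itemize}
\item A set of infinite words is recognizable with $C$ layers if and only if it belongs to the Borel class $\bD_C$ (Theorem~\ref{thm_main}). For $C\ge2$, one choice of layers, with one head and a dimension independent of $C$, serves the whole class. Only the positional encoding varies, and it grows as $O(\log i)$, which is optimal. As a consequence, an explicit language separates $C+1$ layers from $C$ layers, with no assumption on the dimension, the weights, the precision or the encoding.
\item One 3-layer transformer decides, for all finite and infinite words, whether the number of 1s is finite and even. No 2-layer transformer does (Theorem~\ref{thm_parity}).
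\item A specially designed encoding is needed only to save layers. With the encoding $(i,i^2,i^3)$, real weights give exactly the Borel sets of finite rank, and rational weights give exactly the sets definable in first-order arithmetic (Theorem~\ref{thm_poly}).
\end{itemize}

The idea of studying depth through infinite inputs and Borel sets is due to Sipser~\cite{sipser}, who applied it to Boolean circuits. There an infinite OR is a gate by definition. Softmax has no such gate: it gives positive weight to every position, and these weights must be summable on every input. Our main task is to gain a full Borel level per layer under this constraint. We use the limit lemma~\cite{shoenfield}, an infinite version of the ODD-MAX-BIT function~\cite{beigel}, and the familiar devices of addressing positions by quadratic scores~\cite{bklp} and sharpening softmax by large scores~\cite{ysca}. Transformers with infinitely many tokens have been studied before as continuous maps of probability measures~\cite{fhp}, and the arithmetical hierarchy has appeared in other models of computation with limits~\cite{am}.

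Our lower bounds rely on infinite words and do not give a depth hierarchy for finite ones. We also leave open the exact power of $C$ layers under the encoding $(i,i^2,i^3)$.

\section{Preliminaries}
Let $\mathbb{N}=\{1,2,\ldots\}$. We use the model of~\cite{ks}, allowing any length $n\in\mathbb{N}\cup\{\infty\}$. A layer of dimension $d$ consists of $K,Q,O\in\mathbb{R}^{d\times d}$ and a ReLU network $\mathcal{N}\colon\mathbb{R}^d\to\mathbb{R}^d$. It replaces each vector $f_i$ of a sequence of length $n$ by $\mathcal{N}(f_i+a_i)$, where
\begin{equation}\label{eq_att}
a_i=\frac{\sum_{j=1}^n e^{s(i,j)}\,Of_j}{\sum_{j=1}^n e^{s(i,j)}},\qquad s(i,j)=\langle Kf_j,Qf_i\rangle .
\end{equation}
For $n=\infty$, the result is defined if both series converge absolutely for every $i$. A \emph{completely uniform transformer}, from now on just a transformer, applies finitely many layers to the vectors $f_i=\ell(x_i)+p(i)$. Here $\ell\colon\{0,1\}\to\mathbb{R}^d$ is the letter embedding and $p\colon\mathbb{N}\to\mathbb{R}^d$ is the positional encoding. The output $g(x)$ is the first coordinate at position 1 after the last layer.

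\begin{definition}
A transformer is \emph{total} if all its layers are defined on every $x\in\{0,1\}^\omega$. It \emph{recognizes} $L\subseteq\{0,1\}^\omega$ if it is total, $g$ is positive on $L$, and $g$ is negative on $\{0,1\}^\omega\setminus L$.
\end{definition}

In our constructions, position $i$ always stores $1$ and $x_i$. We describe a layer by its \emph{scores} $s(i,j)$ and its \emph{values}, that is, the numbers whose averages~\eqref{eq_att} are written to empty coordinates. The network $\mathcal{N}$ can copy and erase coordinates and can form linear combinations, minima and maxima. It cannot multiply two coordinates. For $h\ge0$ it can compute
\[\rd(a,h)=\min\{h,\max\{0,3a-h\}\},\]
which equals $0$ if $a\le h/3$ and equals $h$ if $a\ge 2h/3$.

The \emph{cylinder} $[w]$ is the set of infinite words with prefix $w$. The class $\bS_1$ consists of the open sets, that is, unions of cylinders. The class $\bP_t$ consists of the complements of $\bS_t$ sets, $\bS_{t+1}$ consists of the countable unions of $\bP_t$ sets, and $\bD_t=\bS_t\cap\bP_t$. Sets in $\bigcup_t\bD_t$ are the \emph{Borel sets of finite rank}. We need the following standard facts~\cite[Section 22]{kechris}. The class $\bS_t$ is closed under countable unions, finite intersections and continuous preimages. We have $\bS_t\cup\bP_t\subseteq\bD_{t+1}$ and $\bS_t\not\subseteq\bP_t$. The $\bD_1$ sets are the finite unions of cylinders.

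\section{Characterization}
\begin{lemma}\label{lem_upper}
Every set recognized by a $C$-layer transformer belongs to $\bD_C$.
\end{lemma}
\begin{proof}
Call $F\colon\{0,1\}^\omega\to\mathbb{R}$ \emph{$t$-measurable} if preimages of open sets belong to $\bS_t$. A continuous function of finitely many $t$-measurable functions is $t$-measurable, since open subsets of $\mathbb{R}^k$ are countable unions of boxes. A pointwise limit $F$ of $t$-measurable functions $F_n$ is $(t+1)$-measurable, because
\[\{F>c\}=\bigcup_{k,N}\ \bigcap_{n\ge N}\{F_n\ge c+1/k\},\]
and similarly for $\{F<c\}$. Applying this to the partial sums in~\eqref{eq_att}, we see that a layer turns $t$-measurable coordinates into $(t+1)$-measurable ones.

After the first layer, all coordinates are in fact $1$-measurable. Fix $i$ and the bit $x_i$, and take one of the two series in~\eqref{eq_att}. Its $j$th term depends only on $x_j$. Hence there is a single word that maximizes the norms of all terms at once. Absolute convergence on this word implies uniform convergence, so the sum is continuous.

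Thus $g$ is $C$-measurable, and both $L=\{g>0\}$ and its complement $\{g<0\}$ are in $\bS_C$.
\end{proof}

The same proof covers several heads, positional masks, and any continuous maps in place of the ReLU networks.

For the converse we need a normal form, which is a version of the limit lemma. Say that a sequence of sets $B_0,B_1,\ldots$ \emph{decides} a set $A$ if, for every $x$, the set $\{m: x\in B_m\}$ is finite and nonempty, and its maximum is odd exactly when $x\in A$.

\begin{lemma}\label{lem_normal}
Every $A\in\bD_{t+1}$ is decided by a sequence of $\bD_t$ sets. For $t=1$, each of these sets can be taken to be a cylinder or empty.
\end{lemma}
\begin{proof}
Write $A=F_1\cup F_3\cup\ldots$ and $\{0,1\}^\omega\setminus A=F_0\cup F_2\cup\ldots$ with $F_k\in\bP_t$. Each $F_k$ is the intersection of a decreasing sequence $F_{k,0},F_{k,1},\ldots$ of $\bD_t$ sets. Let $c_s(x)\in\{0,1\}$ be the parity of the least $k\le s$ with $x\in F_{k,s}$, or $0$ if there is none. For large $s$, this $k$ is the least one with $x\in F_k$. So $c_s(x)$ is eventually $1$ if $x\in A$, and eventually $0$ otherwise. Therefore $A$ is decided by the $\bD_t$ sets
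\[B_{2s+c}=\{x: c_s(x)=c,\text{ and either } s=0\text{ or }c_{s-1}(x)\ne c\},\qquad s\ge0,\ c\in\{0,1\}.\]
For $t=1$, go through $m=0,1,\ldots$, split $B_m$ into finitely many cylinders, and append them to a new sequence at indices of the same parity as $m$. Fill the unused indices with $\varnothing$.
\end{proof}

\begin{theorem}\label{thm_main}
For every $C\ge1$, a set $L\subseteq\{0,1\}^\omega$ is recognized by a $C$-layer completely uniform transformer if and only if $L\in\bD_C$. The transformer can be chosen with outputs $\pm1$, with dimension bounded by an absolute constant, and with $\|p(i)\|=O(\log i)$. For $C\ge2$, its layers can be chosen to depend only on $C$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_upper}, it suffices to construct a transformer for a given $L\in\bD_C$. We will use the estimate
\begin{equation}\label{eq_tail}
\sum_{j>k}j^{-q}\le\frac{k^{1-q}}{q-1}\le\frac{k^{-q}}{10}\qquad\text{for } q\ge 10k+1.
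\end{equation}
If $C=1$, membership in $L$ depends only on the first $r$ letters for some $r\ge1$. Use scores $-(10r+1)\ln j$ and values $x_j$. The average is continuous in $x$, and by~\eqref{eq_tail} it determines $x_1,\ldots,x_r$. So it maps $L$ and its complement to disjoint compact subsets of $\mathbb{R}$, and a piecewise linear function sends these to $1$ and $-1$.

Now let $C\ge2$. We first ignore the growth of $p$ and repair it at the end.

\medskip\noindent\emph{The tree.}
Repeated use of Lemma~\ref{lem_normal} gives a tree whose nodes $u$ have levels $\lev(u)$ and carry sets $A_u\in\bD_{\lev(u)}$. The root has level $C$ and carries $L$. A node of level $t\ge2$ has children of level $t-1$, indexed by $0,1,\ldots$, whose sets decide its set. Delete the leaves that carry $\varnothing$, keeping the indices of the others. Then each leaf $u$ carries a cylinder $[w_u]$. Write $\pa(u)$ for the parent of $u$ and $m_u$ for its index as a child.

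We identify nodes with distinct odd positions. The root is position 1, and we put $\pa(1)=1$, $m_1=0$. Listing the other nodes with parents before children, we give each of them a position $u$ that exceeds $\pa(u)$ and $m_u$, and also $|w_u|$ if it is a leaf. The remaining positions are \emph{idle} and have level 0. Put $\hat u=u$ for nodes and $\hat u=0$ for idle positions.

The plan is to maintain a coordinate $y$ such that, after layer $t$,
\begin{equation}\label{eq_inv}
y_u=\begin{cases}u&\text{if $\lev(u)=t$ and $x\in A_u$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The last layer then outputs $2y_1-1$. We store $u$ rather than $1$ because the next layer needs an unbounded quantity to make the weights of the nodes with $y_u=0$ summable. Given $\hat u$ and $\hat u\lev(u)$ from the encoding, layer $t$ can compute
\[h_u=\max\{0,\ \hat u-|\hat u\lev(u)-t\hat u|\},\]
which is $u$ if $\lev(u)=t$ and $0$ otherwise.

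\medskip\noindent\emph{Layers $t=2,\ldots,C$.}
Use the scores
\[s(u,j)=\begin{cases}10\big(m_j-2(j-y_j)-2j(\pa(j)-\hat u)^2\big)&\text{if $j$ is a node,}\\-10\ln j&\text{if $j$ is idle.}\end{cases}\]
In both cases this is $20y_j$ plus the inner product of $(1,\hat u,\hat u^2)$ with a vector that depends only on $j$, so it can be realized using the encoding. The value at $j$ is $\pa(j)$ if $j$ is a node with odd $m_j$, and $0$ otherwise.

Say that $j$ \emph{fires} for $u$ if $j$ is a child of $u$ and $y_j=j$. Such a $j$ has score $10m_j$, while every other node has score at most $10(m_j-2j)\le-10j$. If $\lev(u)=t$, then finitely many nodes fire for $u$, and otherwise none do. Hence the series converge absolutely at every position.

Suppose that $\lev(u)=t$, and let $b\in\{0,1\}$ indicate whether $x\in A_u$. The firing child with the largest index has a nonnegative score and value $bu$. Comparing its weight with those of the other firing children, the other nodes and the idle positions, we get
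\[|a_u-bu|\le u\sum_{k\ge1}e^{-10k}+\sum_{j\ge1}(j+u)e^{-10j}+u\sum_{j\ge2}j^{-10}<u/3.\]
So replacing $y_u$ by $\rd(a_u,h_u)$ at all positions establishes~\eqref{eq_inv}. We then erase $a_u$, which lets all these layers use the same coordinates.

\medskip\noindent\emph{The first layer.}
Each leaf $u$ has to test whether $x\in[w_u]$ and produce an answer of size $u$. Averaging the bits $x_j$ is not enough, because $\mathcal{N}$ is Lipschitz. Instead, we put the bits into the denominator of~\eqref{eq_att} and a very large value into the numerator. Let $M_j=e^{20j^3}$ if $j$ is a leaf, and $M_j=0$ otherwise. Use values $M_j$ and, for a leaf $u$, scores
\[s(u,j)=x_j-(10u+3x_u)\ln j-M_j/M_u.\]
The numbers $10u$ and $1/M_u$ come from the encoding. At positions that are not leaves, we replace them by $10$ and $1$. For each fixed $u$, the terms of both series are $O(j^{-10})$, so the layer is always defined.

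\begin{lemma}\label{lem_lex}
Let $u$ be a leaf. If $(x_u,x_1,\ldots,x_{u-1})$ is lexicographically smaller than $(x'_u,x'_1,\ldots,x'_{u-1})$, then $a_u(x)\ge a_u(x')+u$. Moreover, $0\le a_u\le 2M_u$.
\end{lemma}

The lemma completes the first layer as follows. For $c\in\{0,1\}$, let $I_{u,c}$ be the smallest closed interval containing $a_u(x)$ for all $x\in[w_u]$ with $x_u=c$. If $x\notin[w_u]$, then its tuple is either below or above all tuples that begin with $cw_u$, so $a_u(x)$ is at distance at least $u$ from $I_{u,c}$. We put the endpoints of both intervals into the encoding, using zeros at positions that are not leaves, and set
\[y_u=\max\big\{0,\ h_u-\min\{\dist(a_u,I_{u,0}),\dist(a_u,I_{u,1})\}\big\}.\]
This satisfies~\eqref{eq_inv}. It is computed by a fixed ReLU network, as $\dist(a,[\alpha,\beta])=\max\{0,\alpha-a,a-\beta\}$.

\begin{proof}[Proof of Lemma~\ref{lem_lex}]
We have $u\ge3$. Put $q=10u+3x_u\le11u$, $\delta=e^{-40u^2}$ and $t_j=M_j/M_u$. Since leaves are odd, $t_j\le\delta$ for $j<u$, and for $j>u$ either $t_j=0$ or $t_j\ge1/\delta$. Thus $t_je^{-t_j}\le\delta$ for all $j\ne u$. By $t_1=0$ and~\eqref{eq_tail}, the denominator
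\[Z(x)=\sum_j e^{x_j-t_j}j^{-q}\]
lies between $1$ and $1.1e<3$. The numerator is $M_u\sum_je^{x_j}j^{-q}\,t_je^{-t_j}$. Separating the term $j=u$ gives
\[0\le \frac{a_u(x)}{M_u}-\varphi(x)\le3\delta,\qquad\text{where }\varphi(x)=\frac{e^{x_u-1}u^{-q}}{Z(x)}.\]
In particular, $0\le a_u\le2M_u$.

If $x_u=0$ and $x'_u=1$, then $\varphi(x)\ge u^{-10u}/9$ and $\varphi(x')\le u^{-10u-3}\le u^{-10u}/27$. Otherwise $x_u=x'_u$, and the first difference is at some $k<u$, with $x_k=0$ and $x'_k=1$. By~\eqref{eq_tail},
\[Z(x')-Z(x)\ge(e-1)\big(e^{-\delta}-1/10\big)k^{-q}\ge u^{-q},\]
so $\varphi(x)-\varphi(x')\ge u^{-2q}/(9e)$. In both cases $\varphi(x)-\varphi(x')\ge e^{-22u^2}/27$. Therefore
\[a_u(x)-a_u(x')\ge e^{20u^3}\big(e^{-22u^2}/27-3e^{-40u^2}\big)\ge u.\qedhere\]
\end{proof}

\noindent\emph{The growth of the encoding.}
The set $L$ enters the construction only through $p$. Whatever $L$ is, all coordinates of $p(j)$ are at most $Ce^{21j^3}$ in absolute value. For even $j$ they are $O(\log j)$, since even positions are idle. Define a permutation $\pi$ of $\mathbb{N}$ as follows. Let $\pi(1)=1$, let $\pi(j)=\lceil\exp(e^{21j^3})\rceil$ for odd $j\ge3$, and let $\pi(2k)$ be the $k$th smallest of the remaining numbers. As $\pi(2k)\ge k$, the encoding $p'$ given by $p'(\pi(j))=p(j)$ satisfies $\|p'(i)\|=O(\log i)$.

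Absolutely convergent series can be rearranged, so the output with $p'$ on $x$ equals the output with $p$ on $\Phi(x)=x_{\pi(1)}x_{\pi(2)}\ldots$. The map $\Phi$ is a homeomorphism that does not depend on $L$. We apply the construction to $\Phi(L)\in\bD_C$ and pass from $p$ to $p'$.
\end{proof}

The growth bound cannot be improved. If $\|p(j)\|=o(\log j)$, then in the first layer $e^{s(1,j)}\ge1/j$ for large $j$, and the transformer is not total.

Fix a bijection $\beta\colon\mathbb{N}^C\to\mathbb{N}$. Let $S_C$ be the set of words satisfying $\exists i_1\forall i_2\exists i_3\ldots\ x_{\beta(i_1,\ldots,i_C)}=1$, with $C$ alternating quantifiers.

\begin{corollary}
For every $C\ge1$, the set $S_C$ is recognizable with $C+1$ layers but not with $C$ layers. Every $\omega$-regular language is recognizable with 3 layers.
\end{corollary}
\begin{proof}
We have $S_C\in\bS_C\subseteq\bD_{C+1}$. Every $\bS_C$ set is obtained from $\bD_1$ sets by $C$ alternating unions and intersections, the outermost being a union, so it is a continuous preimage of $S_C$. Hence $S_C\notin\bP_C$. By McNaughton's theorem~\cite{mcnaughton}, an $\omega$-regular language is a Boolean combination of conditions ``a given deterministic automaton visits a given state infinitely often''. These conditions are $\bP_2$, so the language is in $\bD_3$.
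\end{proof}

The exact layer counts depend on our conventions, but the existence of an infinite hierarchy does not. If $g(x)=0$ is allowed as a rejection, the proof of Lemma~\ref{lem_upper} gives $L\in\bS_C$, and the complement of $S_C$ still needs $C+1$ layers. If we only require the ratios of partial sums in~\eqref{eq_att} to converge, the proof gives $L\in\bD_{C+1}$.

\section{Parity}
The construction above uses distant positions as workspace, so it does not apply to finite words. For parity, one transformer can handle all lengths.

\begin{theorem}\label{thm_parity}
There is a total 3-layer completely uniform transformer whose output, on every nonempty finite or infinite word, is positive if the number of 1s is finite and even, and negative otherwise. There is no such transformer with 2 layers.
\end{theorem}
\begin{proof}
The infinite words to be accepted form a countable dense set. By the Baire category theorem, this set is not in $\bP_2$, so Lemma~\ref{lem_upper} rules out 2 layers.

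For the construction, let $\sigma\le\infty$ be the number of 1s, and put $\sigma_i=x_1+\ldots+x_i$ and $R_i=100^i$. As in~\cite{cc,ks}, the last layer will attend to position $\sigma$ and read off its parity. These papers begin by averaging uniformly over the word, which is impossible for $n=\infty$. We let position $m$ compute $\min\{\sigma,2m\}$ instead. The first layer is given by the next lemma, proved below.

\begin{lemma}\label{lem_count}
One layer, defined on all finite and infinite words, computes at each position $i$ two numbers $z_i$ and $R_iz'_i$, where both $z_i$ and $z'_i$ are within $0.01$ of $x_i\sigma_i$.
\end{lemma}

The same layer also obtains $R_ix_i=\rd(R_iz'_i,R_i)$. In the second layer, use values $z_i$ and scores
\[s(m,i)=(2m+1)R_ix_i-R_iz'_i-R_i/2.\]
Call $i$ a \emph{candidate} if $x_i=1$ and $\sigma_i\le2m$. There are at most $2m$ candidates, and every other $i$ has score at most $-0.49R_i$. So the series converge absolutely. We claim that the average $\mu_m$ is within $0.02$ of $\min\{\sigma,2m\}$.

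For $\sigma=0$, this holds because all $|z_i|\le0.01$. Otherwise, let $k$ be the last candidate, so that $\sigma_k=\min\{\sigma,2m\}$, and put $c=2m+1/2-\sigma_k\ge1/2$. Then $s(m,k)\ge R_k(c-0.01)$, while an earlier candidate $i$ has
\[s(m,i)\le R_i(c+k-i+0.01)\le R_k(c+1.01)/100.\]
Hence $s(m,k)-s(m,i)\ge0.4R_h$ for every $i\ne k$, where $h=\max\{i,k\}$. Each $h\ge2$ arises from at most $h$ positions $i$, and for these $|z_i-z_k|\le h+1$. So $|\mu_m-z_k|\le\sum_{h\ge2}h(h+1)e^{-0.4R_h}<0.01$, which proves the claim.

The number $\nu_m=|\mu_m-m|$ is within $0.02$ of the integer $|\min\{\sigma,2m\}-m|$. This integer is zero exactly when $m=\sigma$, and it is always at least $\min\{m,|\sigma-m|\}$. In the third layer, give position $m$ the score $-10\nu_m$. The weights are then summable, also when $\sigma=\infty$. The value at $m$ is the minimum of $\rd(1-\nu_m,1)$ and the indicator that $m$ is even. It equals $1$ if $m=\sigma$ is even, and $0$ otherwise.

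Thus the average $\theta$ is $0$ unless $\sigma$ is finite, positive and even. In that case position $\sigma$ exists and has unnormalized weight at least $e^{-0.2}$. All other positions together have weight at most $3e^{0.2}/(e^{10}-1)$, so $\theta>0.9$. To account for $\sigma=0$, we output $\max\{\theta,1-\mu_1\}-1/2$.

\begin{proof}[Proof of Lemma~\ref{lem_count}]
Put $H_i=e^{10i^2}$ and use the scores
\[s(i,j)=x_j\ln2+10(1-x_i)j-10i^2(H_j/H_i-1)^2,\]
which have the required form once the square is expanded. The values are $V_j=G_jH_j$, with $G_j=1$ in one coordinate and $G_j=R_j$ in another. Fix $i$, and write $r_j=e^{s(i,j)-s(i,i)}$ and $\tau=e^{-15i}$. Then
\begin{equation}\label{eq_count}
\frac{V_i-a_i}{G_i}=\frac{\sum_{j\ne i}H_ir_j(1-V_j/V_i)}{1+\sum_{j\ne i}r_j}.
\end{equation}
For $j>i$ we have $H_j/H_i\ge e^{15j}$. The $j$th terms of both sums are therefore bounded in absolute value by
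\[r_jV_j\le2\exp(10j^2+15j-e^{15j})\le e^{-15j}.\]
So the series converge absolutely, and these terms contribute at most $\tau$ to each sum. For $j<i$ we have $V_j/V_i\le H_j/H_i\le\tau$, and
\[d_j\le H_ir_j\le d_je^{20i^2\tau},\qquad\text{where } d_j=2^{x_j-x_i}e^{-10(1-x_i)(i-j)}\le1.\]
Put $D_i=\sum_{j<i}d_j$. The numerator of~\eqref{eq_count} is within $40i^3\tau$ of $D_i$, and the denominator lies in $[1,1+2i\tau]$. Hence~\eqref{eq_count} is within $50i^3\tau<0.001$ of $D_i$.

If $x_i=1$, then $2D_i=i-2+\sigma_i$. If $x_i=0$, then $2D_i<0.001$. So
\[\max\{0,\ 2(V_i-a_i)-(i-2)G_i\}\]
is within $0.01G_i$ of $G_ix_i\sigma_i$, except when $i=1$ and $x_1=0$, where it is within $0.01G_1$ of $G_1$. We correct this by subtracting the constant $G_1$ times the minimum of $1-x_i$ and the indicator of $i=1$.
\end{proof}
This completes the proof of Theorem~\ref{thm_parity}.
\end{proof}

\section{A polynomial encoding}
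A set of infinite words is \emph{arithmetical} if it is defined by a first-order sentence over $(\mathbb{N},+,\times,<)$ with a unary predicate for ``$x_i=1$''. We use two standard facts~\cite{rogers}. First, a relation that is computable from definable relations is definable. Second, every Borel set of finite rank is definable if we allow one more fixed unary predicate, which lists the cylinders from which the set is built.

\begin{theorem}\label{thm_poly}
Consider completely uniform transformers with the positional encoding $p(i)=(i,i^2,i^3)$, padded with zeros. With rational parameters, they recognize exactly the arithmetical sets. With real parameters, they recognize exactly the Borel sets of finite rank.
\end{theorem}
\begin{proof}
For real parameters, the upper bound is Lemma~\ref{lem_upper}. For rational parameters, consider the relation ``the rational number $r$ is smaller than a given coordinate at position $i$ after $t$ layers''. It is definable by induction on $t$, since a layer only performs computable operations on reals and takes limits of partial sums. Hence $\{g>0\}$ is arithmetical.

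For the converse, we build transformers that keep $1,x_i,i,i^2,i^3$ in five coordinates. They can be run one after another in separate workspace. Consider functions $F(x,i)$ with nonnegative integer values, bounded by a polynomial in $i$ that does not depend on $x$. Call such an $F$ \emph{available} if, for every $\varepsilon>0$, some total transformer of this kind computes $F(x,i)$ at position $i$ with error at most $\varepsilon$, for all $x$ and $i$. We omit $x$ from the notation.

Constants and the functions $x_i,i,i^2$ are available. Available functions are closed under sums, truncated differences, minima and maxima, and hence under comparisons and Boolean operations. We establish four further properties. Below, $T$ is a large integer that depends on the desired error.

\medskip\noindent\emph{Composition and products.}
Let $F\ge1$ and $G$ be available, and let $z$ be within $1/4$ of $F(i)$. Take approximations of $G(j)$ as values, and use the scores
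\[s(i,j)=T\sum_{k=1}^{j-1}k\,(z-k-1/2).\]
These are linear in $z$ and cubic in $j$. From $j$ to $j+1$, the score rises by at least $Tj/4$ if $j<F(i)$, and falls by at least $Tj/4$ otherwise. So position $F(i)$ beats every other $j$ by at least $Th/8$, where $h=\max\{j,F(i)\}\ge2$. Let $P$ be an increasing polynomial that bounds the absolute values of our approximations. The series converge absolutely, and the average differs from the value at $F(i)$ by at most $\sum_{h\ge2}2hP(h)e^{-Th/8}$. This tends to $0$ as $T\to\infty$, so $G(F(i))$ is available.

In particular, $(F+1)^2$ is available for every available $F$. Linear combinations then give $F^2$ and $FG=((F+G)^2-F^2-G^2)/2$.

\medskip\noindent\emph{Pairs.}
Use values $j$ and scores $T\sum_{k=1}^j(i-k^2+1/2)$. The score is maximal at $j=\lfloor\sqrt i\rfloor$ and drops by at least $T/2$ with each step away from it. The average is thus within $2\sum_{k\ge1}ke^{-Tk/2}$ of $\lfloor\sqrt i\rfloor$, so this function is available. For $a,b\in\mathbb{N}$, put $\langle a,b\rangle=(a+b)^2+a$. The available functions
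\[\lambda(j)=\max\{1,\ j-\lfloor\sqrt j\rfloor^2\},\qquad\rho(j)=\max\{1,\ \lfloor\sqrt j\rfloor-\lambda(j)\}\]
recover $a$ and $b$ from $j=\langle a,b\rangle$.

\medskip\noindent\emph{Finitely many witnesses.}
For a Boolean function $B$, let $(\exists B)(a)$ indicate that $B(\langle a,b\rangle)=1$ for some $b$. Call such a position $\langle a,b\rangle$ a \emph{witness} for $a$. Suppose that $B$ is available and that, on every word, each $a$ has finitely many witnesses. We show that $\exists B$ is available.

We may assume that $B(j)=0$ unless $j=\langle\lambda(j),\rho(j)\rangle$. In particular, $B(1)=0$. The integer
\[D=(\lambda(j)-a)^2+1-B(j)\]
is $0$ if $j$ is a witness for $a$, and at least $1$ otherwise. We aim for the scores
\[s(a,j)=T(j-1)(1/2-D)=T\big((j-1)(1/2-a^2)+2aK_1(j)-K_0(j)\big),\]
where $K_1(j)=(j-1)\lambda(j)$ and $K_0(j)=(j-1)(\lambda(j)^2+1-B(j))$ are available. Compute $K_0$ and $K_1$ within $1/200$, subtract $1/200$ and apply ReLU. The errors are now at most $1/100$, and position $j=1$ has score exactly $0$.

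For $j\ge2$ we have $a\le j+D$, so the error in the score is at most
\[T(1+2a)/100\le T(j-1)(1+D)/20.\]
Hence witnesses have scores at least $0.4T(j-1)$, and all other positions have scores at most $-0.4T(j-1)$. The weights are summable. As $T\to\infty$, the average of the values $\min\{1,j-1\}$ tends to $(\exists B)(a)$, uniformly in $x$ and $a$.

\medskip\noindent\emph{Arbitrarily many witnesses.}
Let $B$ be any available Boolean function. Define the available function
\[B_1(h)=\begin{cases}B(\langle\lambda(\lambda(h)),\rho(h)\rangle)&\text{if }\rho(h)<\rho(\lambda(h)),\\0&\text{otherwise.}\end{cases}\]
With respect to $B_1$, each $j$ has fewer than $\rho(j)$ witnesses, so $\exists B_1$ is available. At $\langle a,b\rangle$, it indicates that $B(\langle a,c\rangle)=1$ for some $c<b$. The function $B_2=\min\{B,1-\exists B_1\}$ therefore keeps only the first witness for each $a$. So $\exists B=\exists B_2$ is available.

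\medskip
It follows by induction on a formula $\psi$ that the truth value of $\psi(F_1(i),\ldots,F_k(i))$ is available for all available $F_1,\ldots,F_k\ge1$. Atomic formulas use sums, products, comparisons and composition with $x_i$. For $\exists v\,\psi$, apply the last property to
\[B(j)=\psi\big(F_1(\lambda(j)),\ldots,F_k(\lambda(j)),\rho(j)\big).\]
For a sentence, we compute its truth value within $1/4$ and subtract $1/2$. All parameters used so far are rational.

It remains to handle an extra predicate $\alpha\in\{0,1\}^\omega$ when real parameters are allowed. Let $\xi$ be the number with continued fraction $[0;1+\alpha_1,1+\alpha_2,\ldots]$. Its partial quotients are at most $2$, so $|\xi-b/a|\ge1/(4a^2)$ for all $a,b\in\mathbb{N}$ by the standard bounds for continued fractions~\cite{khinchin}. Thus $|\xi F^2-FG|\ge1/4$ for all available $F,G\ge1$. Using $\xi$ as a weight, we compute $\xi F^2-FG$ within $1/8$, and a ReLU network extracts its sign. So the induction above also covers formulas with the relation $b<\xi a$. The predicate $\alpha$ is computable from this relation, and hence definable from it.
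\end{proof}

\begin{thebibliography}{99}
\bibitem{am} E.~Asarin and O.~Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. \emph{Journal of Computer and System Sciences} 57, 1998.
\bibitem{bklp} P.~Barcel\'o, A.~Kozachinskiy, A.~W.~Lin, and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. \emph{ICLR}, 2024.
\bibitem{beigel} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity} 4, 1994.
\bibitem{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.
\bibitem{cc} D.~Chiang and P.~Cholak. Overcoming a theoretical limitation of self-attention. \emph{ACL}, 2022.
\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
\bibitem{fhp} T.~Furuya, M.~V.~de~Hoop, and G.~Peyr\'e. Transformers are universal in-context learners. \emph{ICLR}, 2025.
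\bibitem{kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{khinchin} A.~Ya.~Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.
\bibitem{ks} A.~Kozachinskiy and T.~Steifer. A completely uniform transformer for parity. arXiv:2501.02535, 2025.
\bibitem{ksw} A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\c{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
\bibitem{mcnaughton} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control} 9, 1966.
\bibitem{rogers} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{shoenfield} J.~R.~Shoenfield. On degrees of unsolvability. \emph{Annals of Mathematics} 69, 1959.
\bibitem{sipser} M.~Sipser. Borel sets and circuit complexity. \emph{STOC}, 1983.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
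\bibitem{xie} Q.~Xie, F.~Niu, J.~He, H.~Qiu, Q.~Zheng, X.~Wu, B.~Chong, and T.~He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.
\bibitem{ycc} A.~Yang, M.~Cadilhac, and D.~Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. \emph{NeurIPS}, 2025.
\bibitem{ysca} A.~Yang, L.~Strobl, D.~Chiang, and D.~Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.
\end{thebibliography}

\end{document}
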